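# Universally Optimal Kernels for Geometric Covering Exist Exactly from Dimension Six

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radial kernel on $\mathbb R^d$ is *doubly positive* if it is nonnegative and positive definite. Hashing by random fields calls for such a kernel which, given its value at distance $\varepsilon$, is as small as possible at a larger distance $\delta$. We ask whether a single kernel can be optimal for all pairs of distances before its first zero, as the Gaussian is in infinite dimension. We prove that such a kernel exists if and only if $d\ge6$. It is unique up to dilation, and it is a normalized Bessel function plus a constant.

We apply this to the optimal kernel problem of Gonçalves, Keren, Shahar and Yehuda. For $d\ge6$ we solve the problem exactly in the parameter range of their conjecture, and up to an additive error exponentially small in $d$ for all other parameters. Their conjectured kernel is not optimal in any dimension, except possibly on the boundary of its range. Throughout that range, the corrected kernel is also optimal for $d=3,4,5$ if the prescribed value is close enough to $1$. For $d=1,2$ there is no such guarantee.

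## 1. Introduction

Gonçalves, Keren, Shahar and Yehuda [5] test whether a set of vectors is clusterable by looking at the maximum of a random field on the set. The field should be highly correlated at distance $\varepsilon$ and nearly uncorrelated at distance $\delta>\varepsilon$. This leads to an extremal problem: among nonnegative covariance kernels with $k(0)=1$ and $k(\varepsilon)=c$, minimize $k(\delta)$.

A priori, every choice of $c,\varepsilon,\delta$ has its own optimal shape. We ask whether one shape can serve for all of them. Two examples motivate the question.

### 1.1. The Gaussian Kernel

A kernel that is positive definite in every dimension is a mixture of Gaussians. Jensen's inequality then gives $k(\delta)\ge k(\varepsilon)^{(\delta/\varepsilon)^2}$ [5, Section 7.1]. So in infinite dimension the Gaussian shape is always optimal, and only its width has to be tuned.

### 1.2. A Kernel with a Single Frequency

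In finite dimension one can do better. Let
$$\Omega(x)=\Omega_d(x)=\Gamma(d/2)(2/x)^{d/2-1}J_{d/2-1}(x),$$
and let $j$ be the first positive zero of $J_{d/2}$. The minimum of $\Omega$ is $\Omega(j)=-m$. Define
$$\Psi(x)=\frac{\Omega(x)+m}{1+m}.\tag{1}$$
This kernel is doubly positive, and it decreases from $1$ to $0$ on $[0,j]$. It is the correlation function of
$$f(u)=\sqrt m\,\xi+\sqrt2\sin(a\cdot u+b),$$
where $a$ is uniform on the unit sphere, $b$ is uniform on $[-\pi,\pi]$, $\xi$ is standard normal, and the three are independent.

For example, take $d=1$, $c=0.9$, $\varepsilon=0.25$ and $\delta=0.75$. Here $\Psi(x)=\cos^2(x/2)$, and the appropriate dilate of $\Psi$ equals $0.324$ at $\delta$. The Gaussian gives about $0.387$, and the kernel conjectured to be optimal in [5] gives about $0.417$.

### 1.3. Our Contribution

Let $\mathcal P_d$ be the class of continuous $k:[0,\infty)\to[0,\infty)$ with $k(0)=1$ such that $k(\|\cdot\|)$ is positive semidefinite on $\mathbb R^d$.

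**Definition 1.** A nonconstant $k_0\in\mathcal P_d$ is *universally optimal* if, for all $k\in\mathcal P_d$ and all $0<s<t$ such that $k_0>0$ on $[0,t]$,
$$k(s)=k_0(s)\quad\Longrightarrow\quad k(t)\ge k_0(t).$$

**Theorem 1.** *A universally optimal kernel exists in $\mathcal P_d$ if and only if $d\ge6$. In that case it is $\Psi$, up to dilation. Moreover, for $d\ge6$, $k\in\mathcal P_d$ and $0<s<t<j$,*
$$k(s)\ge\Psi(s)\quad\Longrightarrow\quad k(t)\ge\Psi(t),$$
*and equality at $t$ forces $k=\Psi$.*

The problem in [5] has an additional monotonicity constraint. Fix $0<c<1$ and $0<\varepsilon<\delta<1$. Let $\mathcal K_d(c,\varepsilon)$ consist of the $k\in\mathcal P_d$ that are nonincreasing on $[0,1]$ and satisfy $k(\varepsilon)=c$. Put
$$\kappa_d(c,\varepsilon,\delta)=\inf\{k(\delta):k\in\mathcal K_d(c,\varepsilon)\}.$$
Define $\omega\in(0,j/\varepsilon)$ by $\Psi(\omega\varepsilon)=c$. The condition $\omega\le j$ is the condition $\varepsilon\ge\mathbb E_d(c)$ of [5, Section 8]. In that range, for $c$ near $1$ and $\varepsilon$ near $\mathbb E_d(c)$, the authors conjecture that the minimizer is
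$$\tilde k(x)=1-(1-c)\frac{1-\Omega(jx)}{1-\Omega(j\varepsilon)}.$$
Let $\Psi_*$ equal $\Psi$ on $[0,j]$ and $0$ on $[j,\infty)$.

**Theorem 2.** *With this notation:*

1. *If $d\ge6$ and $\omega\le j$, then $\kappa_d=\Psi(\omega\delta)$, and $\Psi(\omega\,\cdot)$ is the unique minimizer.*
2. *If $d\ge6$, then for all parameters*
$$\Psi_*(\omega\delta)\le\kappa_d\le\Psi_*(\omega\delta)+4jm,\qquad 4jm=O\big(d^{3/2}(2/e)^{d/2}\big).$$
3. *If $3\le d\le5$, there is $c_d<1$ such that the conclusion of part 1 holds whenever $c\ge c_d$ and $\omega\le j$.*
4. *If $d\le2$ and $c$ is arbitrary, or if $3\le d\le5$ and $c$ is sufficiently small, there are $\varepsilon,\delta$ with $\omega<j$ and $\kappa_d<\Psi(\omega\delta)$.*
5. *In every dimension, $\kappa_d<\tilde k(\delta)$ whenever $\omega<j$. When $\omega=j$, the kernels $\tilde k$ and $\Psi(\omega\,\cdot)$ coincide.*

For fixed $c,\varepsilon,\delta$, part 1 applies in all large dimensions. It therefore gives the exact rate at which the Gaussian becomes optimal (Corollary 13).

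The main step is a hidden convexity. For $d\ge6$ and every $r>0$, the ratio $(1-\Omega(rx))/(1-\Omega(x))$ is convex on $0<x<j$ as a function of the logarithmic derivative of $1-\Omega$. A threshold near five is natural, since $x^2\Omega(x)$ is bounded exactly when $d\ge5$. Dimension five itself is decided by an explicit constant, and it falls on the negative side.

### 1.4. Previous Work

The closest work is [5]. It solves the infinite-dimensional problem, gives determinant bounds for $d=1$, and supports its conjecture by linear programming. An analogue of the infinite-dimensional argument underlies the lower bound for locality-sensitive hashing of O'Donnell, Wu and Zhou [9]. Determinant constraints on correlation functions are also studied by Schneider and Hartlap [10], who point out that they are not optimal for isotropic fields in higher dimensions.

When the second derivative at $0$ is prescribed and nonnegativity is dropped, the one-dimensional answer is the classical cosine bound, familiar from the Mandelstam–Tamm inequality [8]. Moment inequalities for nonnegative characteristic functions were studied by Dreier [3]. The case $d=1$ of Proposition 7 belongs to this circle of results, and we do not claim it as new.

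Integral inequalities for doubly positive functions appear in [4, 7]. Gorbachev, Ivanov and Tikhonov [6] use Chebyshev systems of Bessel functions to solve extremal problems for bandlimited functions. We know of no earlier sharp two-point comparison for $\mathcal P_d$ in these dimensions.

Our monotone energies follow Sonin's method [12, Section 7.31]. The term "universally optimal" is borrowed from Cohn and Kumar [2], who use it for point configurations.

### 1.5. Paper Structure

Section 2 reduces optimality to an inequality between chords. Section 3 treats the limit $s=0$ in every dimension. Sections 4 and 5 treat $d\ge6$ and $d\le5$, respectively. The two theorems are proved in Section 6, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations

We write $\dot f(x)=xf'(x)$, and set
$$\Lambda=1-\Omega,\qquad D=\dot\Omega,\qquad \alpha=\dot D/D,\qquad w=\dot\Lambda/\Lambda=-D/\Lambda.$$
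The positive zeros of $J_{d/2}$, which are also those of $D$, are $j=j_1<j_2<\cdots$. The first positive zero of $\Omega$ is $j_0$.

By Schoenberg's theorem [11], every $k\in\mathcal P_d$ has the form $k(x)=\int\Omega(rx)\,d\sigma(r)$ for a probability measure $\sigma$ on $[0,\infty)$. Conversely, every such integral is positive semidefinite on $\mathbb R^d$.

### 2.2. Bessel Functions

We use the following standard facts [13]. First,
$$\dot D=-(d-2)D-x^2\Omega,\qquad D=-\frac{x^2}{d}\,\Omega_{d+2},\qquad \Omega_d-\Omega_{d+2}=-\frac{x^2\,\Omega_{d+4}}{d(d+2)}.\tag{2}$$
If $z_n$ are the positive zeros of $\Omega_d$, then
$$\Omega_d(x)=\prod_n\Big(1-\frac{x^2}{z_n^2}\Big),\qquad\sum_n z_n^{-2}=\frac1{2d},\qquad\sum_n z_n^{-4}=\frac1{2d^2(d+2)}.\tag{3}$$
The first zero increases with $d$ and exceeds $d/2-1$. The zeros of $\Omega_d$ and $\Omega_{d+2}$ interlace, and $j_2>j+\pi$ for $d\ge2$. As $x\to\infty$, the functions $\Omega$ and $D$ oscillate with amplitudes of order $x^{(1-d)/2}$ and $x^{(3-d)/2}$, respectively.

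By (2), the function $\Omega^2+\Omega'^2$ is nonincreasing, and strictly decreasing when $d\ge2$. Hence $|\Omega|\le m$ on $[j,\infty)$ and $\Omega\le\Omega(j_2)$ on $[j_2,\infty)$. For $d\ge2$ we have $m<1$, and the minimum of $\Omega$ is attained only at $j$.

We also use the *ratio rule*. Suppose that $f(0)=g(0)=0$, that $g'>0$ on $(0,b]$, and that $f'/g'$ is strictly decreasing there. Then $(f/g)'<0$ on $(0,b]$, because $f/g$ is an average of earlier values of $f'/g'$.

**Lemma 3.** *On $(0,j)$, the function $\alpha$ is strictly concave in $x^2$ and has negative derivative. Near $0$, $\alpha(x)=2-x^2/(d+2)+O(x^4)$. The function $w$ decreases from $w(0)=2$ to $w(j)=0$, and $w'<0$ on $(0,j]$.*

*Proof.* By (2) and (3),
$$\alpha(x)=2-2\sum_{n\ge1}\frac{x^2}{j_n^2-x^2}.$$
This gives the claims about $\alpha$. Since $(-D)'/\Lambda'=\alpha$, the ratio rule gives $w'<0$ on $(0,j)$. Finally, $w'(j)=-jm/(1+m)$. ∎

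### 2.3. The Relation Between Optimality and Chords

For $r\ge0$ put
$$V_r(x)=\frac{\Lambda(rx)}{\Lambda(x)},\qquad V_r(0)=r^2,\qquad N_r(x)=\frac{V_r(x)-V_r(j)}{w(x)}\quad(0\le x<j).$$
Thus $N_r(x)$ is the slope of the chord of the curve $(w,V_r)$ between the parameters $j$ and $x$. It vanishes identically for $r=0$ and $r=1$.

**Definition 2.** A pair $0\le s<t<j$ is *certified* if $N_r(t)<N_r(s)$ for all $r>0$ with $r\ne1$.

For $k\in\mathcal P_d$ let $V_k=\int V_r\,d\sigma(r)$, so that $V_k=(1-k)/\Lambda$ on $(0,j]$. Note that $V_\Psi$ is the constant $1/(1+m)$. For $s>0$, the condition $k(s)\ge\Psi(s)$ therefore reads $V_k(s)\le1/(1+m)$.

**Lemma 4.** *Let $(s,t)$ be certified, and let $k\in\mathcal P_d$ satisfy $V_k(s)\le1/(1+m)$. Then $k(t)\ge\Psi(t)$, with equality only if $k=\Psi$.*

*Proof.* Put $\lambda=w(t)/w(s)\in(0,1)$. The hypothesis says that
$$V_r(t)\le\lambda V_r(s)+(1-\lambda)V_r(j),$$
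with equality only for $r\in\{0,1\}$. Since $k(j)\ge0$, we have $V_k(j)\le1/(1+m)$. Integrating against $\sigma$ gives $V_k(t)\le1/(1+m)$.

If equality holds, then $\sigma$ is supported on $\{0,1\}$. So $V_k$ is constant, and $k=\Psi$. ∎

**Lemma 5.** *Let $0<s<t<b<j$, and suppose that $N_r(t)>N_r(s)$ for some $r>0$, which is an integer if $d=1$. Then there is $k\in\mathcal P_d$, decreasing on $[0,b]$, with $k(s)=\Psi(s)$ and $k(t)<\Psi(t)$.*

*Proof.* For small $\eta>0$ let $g_\eta(x)=\Omega(x)+\eta\,\Omega(rx)$ and $m_\eta=-\min g_\eta$. The minimum of $\Omega$ is nondegenerate and unique. For $d=1$ it is unique modulo $2\pi$, which is also a period of $g_\eta$. Hence
$$m_\eta=m-\eta\,\Omega(rj)+O(\eta^2)>0.$$
The kernel $k_\eta=(g_\eta+m_\eta)/(1+\eta+m_\eta)$ belongs to $\mathcal P_d$. For fixed $x\in(0,j)$ and small $\theta$,
$$\frac{1-k_\eta(e^\theta x)}{1-\Psi(x)}=1+w(x)\big(\eta N_r(x)+\theta\big)+O(\eta^2+\theta^2).$$
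By the implicit function theorem, there is $\theta=-\eta N_r(s)+O(\eta^2)$ for which the left side equals $1$ at $x=s$. At $x=t$ it then equals
$$1+\eta\,w(t)\big(N_r(t)-N_r(s)\big)+O(\eta^2)>1.$$
Take $k=k_\eta(e^\theta\,\cdot)$. Since $\Omega'(x)/x$ is negative and bounded away from $0$ on compact subsets of $[0,j)$, the kernel $k$ decreases on $[0,b]$ when $\eta$ is small. ∎

## 3. Kernels with a Given Curvature

For $0<s<j$ define
$$T_s(x)=D(x)-D(s)-\alpha(s)\big(\Omega(x)-\Omega(s)\big).$$
On $(0,j)$ we have $\dot T_s=D\,(\alpha-\alpha(s))$. So $T_s$ decreases strictly on $[0,s]$, vanishes at $s$, and increases strictly on $[s,j]$.

**Lemma 6.** *If $d\ge3$ and $0<s<j_0$, then $T_s(x)>0$ for all $x\ge0$ with $x\ne s$.*

*Proof.* Only $x>s$ needs attention. Put
$$a=\alpha(s)+d-2=-s^2\Omega(s)/D(s)\in(0,d),\qquad X(x)=x^2-a(d-a).$$
Differentiating $\alpha=2-d-x^2\Omega/D$ gives $\dot\alpha(s)=-X(s)$. Hence $X>0$ on $[s,\infty)$.

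Let $U=D-\alpha(s)\Omega$, so that $T_s=U-U(s)$. By (2),
$$\dot U=-aD-x^2\Omega,\qquad \ddot U=\big(a(d-2)-x^2\big)D+(a-2)x^2\Omega.$$
Comparing the coefficients of $D$ and $\Omega$ shows that
$$\ddot U+\Big(d-2-\frac{2x^2}{X+2a}\Big)\dot U+gU=0,\qquad g=\frac{x^2X}{X+2a}.$$
Consequently the energy $\mathcal S=U^2+\dot U^2/g$ satisfies
$$\dot{\mathcal S}=-\frac{2\dot U^2}{g}\Big(d-1+\frac{x^2}{X}-\frac{3x^2}{X+2a}\Big)=-\frac{2\dot U^2}{g}\cdot\frac{(d-3)X^2+2a^2X+2a^2(d-a)}{X(X+2a)}.$$
The last fraction is positive, and the zeros of $\dot U$ are isolated. So $\mathcal S$ decreases strictly on $[s,\infty)$.

At $s$ we have $\dot U=0$ and $\ddot U=D\dot\alpha>0$, so the differential equation gives $U(s)<0$. For $x>s$ we conclude that $|U(x)|<\sqrt{\mathcal S(s)}=-U(s)$. ∎

**Proposition 7.** *Let $d\ge1$. For $r>0$ with $r\ne1$, the difference $N_r(0)-N_r(t)$ extends to a positive function on $0<t\le j$, jointly continuous in $r$ and $t$.*

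*Consequently, if $k\in\mathcal P_d$ has $\int r^2d\sigma\le1/(1+m)$, then $k(t)\ge\Psi(t)$ for $0<t<j$. Equality at one such point forces $k=\Psi$.*

*Proof.* Let $\Phi=\Omega_{d+2}$. Its first zero is $j$, and $\dot\Phi<0$ on $(0,j]$. Consider
$$C_r(t)=\frac{r^2-V_r(t)}{2-w(t)}=\frac{r^2\Lambda(t)-\Lambda(rt)}{2\Lambda(t)+D(t)}.$$
By (2), the dotted derivatives of the last numerator and denominator are
$$\frac{r^2t^2}{d}\big(\Phi(t)-\Phi(rt)\big)\qquad\text{and}\qquad-\frac{t^2}{d}\,\dot\Phi(t)>0.$$
Their ratio is $r^2(\Phi(rt)-\Phi(t))/\dot\Phi(t)$. The dotted derivative of this ratio is $r^2\widetilde T_t(rt)/\dot\Phi(t)$, where $\widetilde T$ is the function $T$ in dimension $d+2$. By Lemma 6, this is negative for $0<t<j$. The ratio rule gives $C_r'<0$ on $(0,j]$.

Now
$$N_r(0)-N_r(t)=\big(2-w(t)\big)\,\frac{C_r(t)-C_r(j)}{w(t)}.$$
This is positive for $t<j$, and it tends to $2C_r'(j)/w'(j)>0$ as $t\to j$. Joint continuity follows because $w$ has a simple zero at $j$. In particular every pair $(0,t)$ is certified, and Lemma 4 applies. ∎

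## 4. Optimal Kernels in Dimension Six and Higher

### 4.1. The Second Derivative of $V_r$

This subsection holds in every dimension. For $0<s\le j$ choose $\mu_s,\beta_s$ so that
$$G_s(x)=x^2\Omega(x)+(2+\mu_s)D(x)+\beta_s\Lambda(x)$$
satisfies $G_s(s)=G_s'(s)=0$. This linear system has determinant $\Lambda(s)^2w'(s)\ne0$, so its solution is unique and continuous in $s$. By (2),
$$\dot G_s=\big(x^2-2(d-2)-\beta_s\big)D+\mu_s\dot D.\tag{4}$$
At $s=j$ the solution is $\mu_j=0$ and
$$\beta_j=\beta:=\frac{j^2m}{1+m}.$$
Put $P(x)=x^2-2(d-2)-\beta$. Then
$$\dot G_j=PD,\qquad G_s=G_j+\mu_sD+(\beta_s-\beta)\Lambda.\tag{5}$$

**Lemma 8.** *Regard $V_r$ as a function of $w$. Then for $0<s\le j$,*
$$\frac{d^2V_r}{dw^2}(s)=\frac{G_s(rs)}{\Lambda(s)\,\dot w(s)^2}.\tag{6}$$
*For $0<s<j$ we have $0<\mu_s<d+2$ and $\beta_s>\beta$, and $G_s>0$ on $(0,j_2]\setminus\{s\}$.*

*Proof.* Define the functional
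$$Lu=\ddot u(s)+(d-4-\mu_s)\dot u(s)+\beta_su(s).$$
By (2), $L[\Lambda(r\,\cdot)]=G_s(rs)$. Setting $r=1$ gives $L\Lambda=0$. Differentiating at $r=1$ gives $L(\Lambda w)=0$. Now write $\Lambda(r\,\cdot)=\Lambda V_r$ and expand $V_r$ to second order in $w-w(s)$. Only the quadratic term contributes to $L$, and this gives (6).

Let $s<j$. On $(0,j)$, equation (4) reads $\dot G_s=D\varphi$, where
$$\varphi(x)=x^2+\mu_s\alpha(x)-2(d-2)-\beta_s.$$
We have $\varphi(s)=0$. Since $G_s(0)=G_s(s)=0$, Rolle's theorem gives another zero $s'\in(0,s)$. If $\mu_s\le0$, then $\varphi$ would be strictly increasing. Hence $\mu_s>0$, and $\varphi$ is strictly concave in $x^2$. Its initial slope in $x^2$, namely $1-\mu_s/(d+2)$, must be positive.

It follows that $\varphi$ is positive on $(s',s)$ and negative on $(0,s')$ and $(s,j)$. Since $D<0$ on $(0,j)$, the function $G_s$ increases, then decreases to $0$, and then increases again. So $G_s>0$ on $(0,j]\setminus\{s\}$. Evaluating (5) at $j$ gives $\beta_s>\beta$.

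Finally, Rolle's theorem applied to $G_j$ shows that $P$ vanishes in $(0,j)$. So $P>0$ on $[j,\infty)$. On $[j,j_2]$ we have $D\ge0$, hence $G_j\ge0$ there. Now (5) gives $G_s>0$ on this interval. ∎

### 4.2. A Monotone Energy

Put
$$H=G_j-\beta=(x^2-\beta)\Omega+2D,\qquad Q=P\cdot\Big(1-\frac\beta{x^2}\Big),\qquad S=H^2+QD^2.$$
Note that $H(j)=-\beta$ and $S(j)=\beta^2$.

**Lemma 9.** *Let $d\ge6$.*

1. *On $[j_0,\infty)$, the function $Q/x^2$ is positive and increasing, and $S$ is nonincreasing.*
2. *$Q(x)\ge x^2/2$ for $x\ge j$, and $Q(j)>2(d+2)$.*
3. *$j/j_2<(1-m)/(1+m)$.*

*Proof.* We have $\dot H=PD$ and $\Omega=(H-2D)/(x^2-\beta)$. Substituting these and (2) into $\dot S$, the terms in $HD$ cancel. We obtain
$$\dot S=-2QD^2\Big(d-1-\frac{x^2}{P}-\frac{3x^2}{x^2-\beta}\Big).\tag{7}$$
Part 1 follows once we show that, on $[j_0,\infty)$, we have $P>0$ and the bracket in (7) is positive.

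Suppose first that $d\ge7$. The number $j$ precedes the first zero of $\Omega_{d+4}$. So (2) and (3) give
$$j^2m=\frac{j^4\,\Omega_{d+4}(j)}{d(d+2)}\le\frac{j^4e^{-j^2/(2d+8)}}{d(d+2)}\le\frac{16}{e^2}\cdot\frac{(d+4)^2}{d(d+2)}<4.2.$$
The last sum in (3) gives
$$j_0^2>d\sqrt{2d+4}>4.2\,d,\qquad j^2>(d+2)\sqrt{2d+8}>4.69\,(d+2).$$
For $x\ge j_0$ it follows that $\beta/x^2<1/7$ and $P/x^2>1/2$. So the bracket exceeds $d-1-2-3.5>0$. For $x\ge j$ we get $P/x^2>0.57$ and $1-\beta/x^2>0.9$, which gives part 2.

For $d=6$ we have $\Omega=8J_2(x)/x^2$. We use the tabulated values [1, Table 9.5]
$$j_0\approx5.13562,\qquad j\approx6.38016,\qquad J_2(j)=J_3'(j)\approx-0.29827.$$
They give $j_0^2>26.37$, $j^2>40.7$ and $\beta<j^2m<2.4$. For $x\ge j_0$ we then have $P>0$, and the bracket exceeds
$$5-\frac{26.37}{15.97}-\frac{79.11}{23.97}>0.04.$$
For $x\ge j$ we have $Q/x^2>(1-10.4/40.7)(1-2.4/40.7)>0.7$, which gives part 2.

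In both cases $j>6.3$ and $m<4.2/j^2$. Therefore $(1+m)/(1-m)<1+\pi/j<j_2/j$. ∎

### 4.3. Convexity

In the $(D,H)$-plane, Lemma 9 places the part $[j_0,j]$ of the curve outside an ellipse and the part $[j,\infty)$ inside it. We use the outer part to bound $\beta_s$ from below, and the inner part to control the tail of $G_s$.

**Proposition 10.** *Let $d\ge6$ and $0<s<j$. Then $G_s>0$ on $(0,\infty)\setminus\{s\}$. Consequently every pair $0<s<t<j$ is certified.*

*Proof.* Write $\mu=\mu_s$ and $\gamma=\beta_s-\beta>0$. By (5),
$$G_s=\beta+H+\mu D+\gamma\Lambda.$$
Put $z=\mu/\sqrt{Q(j)}$ and $f(z)=\sqrt{1+z^2}-1$.

We first bound $\gamma$. The function $Q(j)D-\mu H$ equals $\mu\beta>0$ at $j$. At $j_0$ it equals $(Q(j)-2\mu)D(j_0)$, which is negative by Lemmas 8 and 9. So it vanishes at some $x_1\in(j_0,j)$. At this point $H<0$, and
$$H^2(1+z^2)=H^2+Q(j)D^2\ge S(x_1)\ge\beta^2.$$
Hence, at $x_1$,
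$$H+\mu D=H(1+z^2)\le-\beta\sqrt{1+z^2}.$$
Since $G_s(x_1)\ge0$ and $\Lambda\le1+m$, we obtain
$$\gamma(1+m)\ge\beta f(z).\tag{8}$$

By Lemma 8, it remains to consider $x>j_2$. There $S(x)\le\beta^2$, so the Cauchy–Schwarz inequality gives
$$H+\mu D\ge-\beta\sqrt{1+\mu^2/Q(x)}.$$
Since $Q/x^2$ increases, $\mu/\sqrt{Q(x)}\le zj/x$. Since $f$ is increasing and convex with $f(0)=0$, we have $f(zj/x)\le(j/x)f(z)$. Using $\Lambda(x)\ge1-m$, inequality (8) and Lemma 9(3), we get
$$G_s(x)\ge\gamma(1-m)-\beta\,\frac jx\,f(z)\ge\beta f(z)\Big(\frac{1-m}{1+m}-\frac jx\Big)>0.$$

By (6), $V_r$ is strictly convex in $w$ for all $r>0$ with $r\ne1$. Its chord slope from $w=0$ therefore increases strictly with $w$. So $N_r$ decreases strictly in $x$. ∎

## 5. Kernels in Lower Dimensions

### 5.1. Failure of the Comparison

**Proposition 11.** *The hypothesis $N_r(t)>N_r(s)$ of Lemma 5 can be met in the following cases.*

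1. *$d\le2$, $s\in(0,j)$ is arbitrary, and $t>s$ is close enough to $s$.*
2. *$3\le d\le5$, and $s<t<j$ are close enough to $j$.*

*Proof.* For fixed $s$, as $r\to\infty$,
$$\dot N_r(s)=-\frac{D(rs)}{\Lambda(s)w(s)}+O(1).$$
For $d=2$ we have $-D(rs)=rs\,J_1(rs)$, which is unbounded above. For $d=1$ we have $-D(rs)=rs\sin(rs)$, which is unbounded above along the integers because $0<s<\pi$. So $\dot N_r(s)>0$ for a suitable $r$. This proves part 1.

For part 2 it suffices to find $r$ with $G_j(rj)<0$. Indeed, by (6) and continuity, $V_r$ is then strictly concave in $w$ near $x=j$. So $N_r$ increases strictly there.

For $d=3,4$, the term $x^2\Omega$ oscillates unboundedly and dominates $G_j$. For $d=5$ we have $\Omega=3(\sin x-x\cos x)/x^3$, so
$$G_j(x)=\beta-3\cos x+o(1).$$
In this dimension $j$ satisfies $(3-j^2)\sin j=3j\cos j$. Therefore
$$\beta<j^2m=3\Big|\cos j-\frac{\sin j}{j}\Big|=\frac{3j^2}{\sqrt{j^4+3j^2+9}}<3.$$
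Hence $G_j$ takes negative values. ∎

### 5.2. Correlations Close to One

**Proposition 12.** *For $3\le d\le5$ there is $s_0>0$ such that every pair $(s,t)$ with $0<s\le s_0$ and $s<t<j$ is certified.*

*Proof.* Put $r_2=j_2/j$. For $0<r\le r_2$ with $r\ne1$, Lemma 8 shows that $V_r$ is strictly convex in $w$. So $\dot N_r<0$ on $(0,j)$. From now on let $r\ge r_2$.

*Step 1: there is $s_1>0$ such that $\dot N_r<0$ on $(0,s_1]$ for all such $r$.* Since $1-V_r(j)=\Psi(rj)$, direct differentiation gives
$$D(x)\dot N_r(x)=T_x(rx)-\Psi(rj)\,T_x(0).\tag{9}$$
We show that the right side is positive for small $x$.

Suppose that $rx\le j$. We use the monotonicity of $T_x$ on $[x,j]$, and then (9) for $r_2$, to get
$$T_x(rx)\ge T_x(r_2x)>\Psi(j_2)T_x(0)\ge\Psi(rj)T_x(0).$$

Suppose that $y=rx>j$. We have $T_x(y)=T_x(0)+D(y)+\alpha(x)\Lambda(y)$ and $\Psi\le1$. So it suffices to show that $D(y)+\alpha(x)\Lambda(y)>0$. Fix $x_0\in(0,j_0)$ with $\Lambda(x_0)<1-m$. Then
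$$T_{x_0}(0)=\int_0^{x_0}\big(\alpha-\alpha(x_0)\big)\,d\Lambda\le\big(2-\alpha(x_0)\big)\Lambda(x_0).$$
By Lemma 6, $T_{x_0}(y)\ge0$. Hence, for $x<x_0$,
$$D(y)+\alpha(x)\Lambda(y)\ge\big(\alpha(x)-\alpha(x_0)\big)(1-m)-\big(2-\alpha(x_0)\big)\Lambda(x_0).$$
The right side does not depend on $y$, and it has a positive limit as $x\to0$. This proves Step 1.

*Step 2: there is $s_0\in(0,s_1)$ such that $N_r(t)<N_r(s)$ for $s\le s_0$, $t\in[s_1,j)$ and all $r\ge r_2$.* Since $d\ge3$, the function $D$ is bounded. So $V_r'$ is bounded on $[s_1,j]$, uniformly in $r$. As $w$ has a simple zero at $j$, there is $K>0$ with $N_r(t)\le K$ for all $r$ and all $t\in[s_1,j)$.

On the other hand, $\Lambda(x)\asymp\min(x^2,1)$, so $V_r(s)$ is at least a constant multiple of $\min(r^2,s^{-2})$. Also $V_r(j)\le1$ and $w\le2$. Thus there is $R$ such that, for $r\ge R$ and all sufficiently small $s$,
$$N_r(s)\ge\tfrac12\big(V_r(s)-1\big)>K.$$

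For $r_2\le r\le R$, Proposition 7 and compactness bound $N_r(0)-N_r(t)$ below by a positive constant on $[s_1,j)$. Moreover, $N_r(s)\to N_r(0)$ as $s\to0$, uniformly for these $r$. This proves Step 2, and the two steps together give the proposition. ∎

## 6. The Optimal Kernel Problem

### 6.1. Proof of Theorem 1

For $d\ge6$, Proposition 10 and Lemma 4 give the stated comparison, including the equality case. So $\Psi$ is universally optimal.

Now let $d$ be arbitrary, and let $k_0\in\mathcal P_d$ be universally optimal, with measure $\sigma$. We show that $k_0$ is a dilate of $\Psi$. Since $0\le\Lambda(x)\le x^2/(2d)$, Fatou's lemma gives
$$\lim_{s\to0}\frac{1-k_0(s)}{s^2}=\frac1{2d}\int r^2\,d\sigma\in(0,\infty].\tag{10}$$
Fix $t_1>0$ with $k_0>0$ on $[0,t_1]$. For small $s>0$, choose $\omega_s\in(0,j/s)$ with $\Psi(\omega_ss)=k_0(s)$. Universal optimality gives
$$\Psi(\omega_st)\ge k_0(t)>0\qquad(s<t\le t_1).$$
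Since $\Psi(j)=0$, this forces $\omega_s<j/t_1$.

Let $\omega_0$ be a limit point of $\omega_s$ as $s\to0$. By (10), $\int r^2d\sigma=\omega_0^2/(1+m)$, and so $\omega_0>0$. Also $k_0(t)\le\Psi(\omega_0t)$ on $(0,t_1]$. The equality case of Proposition 7, applied to $k_0(\cdot/\omega_0)$, shows that $k_0=\Psi(\omega_0\,\cdot)$.

For $d\le5$, Proposition 11 and Lemma 5 show that $\Psi$ is not universally optimal. Neither are its dilates, because $\mathcal P_d$ is invariant under dilation. ∎

### 6.2. Proof of Theorem 2

If $\omega\le j$, then $\Psi(\omega\,\cdot)\in\mathcal K_d(c,\varepsilon)$ and $\omega\delta<j$. For $k\in\mathcal K_d(c,\varepsilon)$, apply Lemma 4 to $k(\cdot/\omega)$ with $s=\omega\varepsilon$ and $t=\omega\delta$. Proposition 10 then gives part 1. Proposition 12 gives part 3, with $c_d=\Psi(s_0)$.

For part 4, let $s\in(0,j)$ satisfy $\Psi(s)=c$. Choose $t$ by Proposition 11, and choose $b\in(t,j)$. Set $\varepsilon=s/b$ and $\delta=t/b$, so that $\omega=b$. If $k$ is the kernel from Lemma 5, then $k(b\,\cdot)\in\mathcal K_d(c,\varepsilon)$, and its value at $\delta$ is less than $\Psi(\omega\delta)$.

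For part 5, write
$$\Psi(\omega\delta)=1-(1-c)\frac{\Lambda(\omega\delta)}{\Lambda(\omega\varepsilon)},\qquad\tilde k(\delta)=1-(1-c)\frac{\Lambda(j\delta)}{\Lambda(j\varepsilon)}.$$
For $0<u\le j$, the derivative of $\log(\Lambda(u\delta)/\Lambda(u\varepsilon))$ with respect to $\log u$ is $w(u\delta)-w(u\varepsilon)<0$. So $\omega<j$ implies $\kappa_d\le\Psi(\omega\delta)<\tilde k(\delta)$. The two kernels clearly agree when $\omega=j$.

It remains to prove part 2. The lower bound follows from Theorem 1 when $\omega\delta<j$, and from nonnegativity otherwise. For the upper bound we remove the oscillations of $\Omega$. Put
$$M=4jm,\qquad q(x)=(1+x^2/j^2)^{-1/2},\qquad k_M=\frac{\Omega+Mq}{1+M}.$$
The function $q$ is a mixture of Gaussians, so $k_M$ is positive semidefinite. For $x\ge j$, Lemma 9 gives $x^2D^2/2\le S\le\beta^2$. Hence
$$|\Omega'(x)|\le\frac{\sqrt2\,j^2m}{x^2}=\frac{Mj}{2\sqrt2\,x^2}\le-Mq'(x).$$
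On $[0,j]$ both $\Omega$ and $q$ decrease. Thus $k_M$ is nonincreasing on $[0,\infty)$ and tends to $0$. In particular $k_M\in\mathcal P_d$.

Since $w\le2$, the function $\Lambda(x)/x^2$ is nonincreasing on $(0,j]$. On this interval we therefore have $1-\Psi\ge x^2/j^2\ge2(1-q)$. Using $M\ge2m$, we get
$$\frac{1-\Psi}{1+M}\le1-k_M\le\frac{1+m+M/2}{1+M}\,(1-\Psi)\le1-\Psi.$$
So $\Psi\le k_M\le\Psi+M$ on $[0,j]$. In particular $k_M(\omega\varepsilon)\ge c$, and there is $\omega'\ge\omega$ with $k_M(\omega'\varepsilon)=c$. The kernel $k_M(\omega'\,\cdot)$ lies in $\mathcal K_d(c,\varepsilon)$, and
$$k_M(\omega'\delta)\le k_M\big(\min(\omega\delta,j)\big)\le\Psi_*(\omega\delta)+M.$$
Finally, $|J_{d/2-1}|\le1$ and $j>d/2$ give
$$jm\le\Gamma(d/2)\,2^{d/2-1}(d/2)^{2-d/2}.$$
Stirling's formula completes the proof. ∎

**Remark 1.** The kernel $k_M$ is monotone on the whole half-line. So part 2 remains true if monotonicity is required everywhere.

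**Remark 2.** The linear programs of [5] use only the frequencies $0,j_1,j_2,\dots$, so they cannot produce $\Psi(\omega\,\cdot)$ when $\omega<j$. That restriction rests on the assertion in [5, Section 7.2] that positive definite kernels have nonnegative Dini coefficients, which does not hold in general. For $d=1$ and $0<\omega<\pi$,
$$\int_0^1\cos(\omega x)\cos(2\pi x)\,dx=\frac{\omega\sin\omega}{\omega^2-4\pi^2}<0.$$

### 6.3. Comparison with the Gaussian Kernel

**Corollary 13.** *Fix $0<c<1$ and $0<\varepsilon<\delta<1$, and put $\rho=\delta/\varepsilon$. For all large $d$ we have $\kappa_d=\Psi(\omega\delta)$, and*
$$\kappa_d(c,\varepsilon,\delta)=c^{\rho^2}\Big(1-\frac{\rho^2(\rho^2-1)\log^2c}{d}+O(d^{-2})\Big).$$

*Proof.* Let $u=x^2/(2d)$ range over a bounded set. The number $m$ is exponentially small in $d$, and $j_0>d/2-1$. So (3) gives
$$-\log\Psi(x)=u+u^2/d+O(d^{-2}).$$
With $\ell=\log(1/c)$, the point $x=\omega\varepsilon$ therefore has $u=\ell-\ell^2/d+O(d^{-2})$. In particular $\omega=O(\sqrt d)$, whereas $j>d/2$. So Theorem 2(1) applies for large $d$. At $x=\omega\delta$, the value of $u$ is multiplied by $\rho^2$, and the expansion follows. ∎

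## 7. Conclusions

The role that the Gaussian plays in infinite dimension is played by the single-frequency kernel $\Psi$ in every dimension $d\ge6$, and by no kernel when $d\le5$. This determines the optimal kernel of [5] for $d\ge6$ in the range $\omega\le j$. In the same range it does so for $d=3,4,5$ when $c$ is close enough to $1$.

Three questions remain open. Our constants $c_3,c_4,c_5$ come from compactness and are not explicit. For $d\ge6$ and $\omega>j$, we determine $\kappa_d$ only up to the error $4jm$. Finally, our results concern the covariance criterion of [5], and we have not shown that $\Psi$ also maximizes the success probability of the clustering test.
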